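# Worst-Case Termination Times of Stochastic Alternating Minimization for Sparse Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Jiao, Lu and You proved that stochastic alternating minimization (SAM), started near a fixed $s$-sparse signal in $\mathbb R^n$, recovers it exactly from $m\gtrsim s\log(en/s)$ Gaussian magnitudes in $O(\log m)$ iterations. We study the limits of this local guarantee, with the inner problems solved exactly or by at least $2s$ steps of hard thresholding pursuit. For Bernoulli measurements and fixed signals with no dominant entry, the guarantee remains true and is optimal: the worst-case count is $\Theta(\log m)$, provided $s\ge\log_2m$ and $s\log(en/s)\le m^{1-\gamma}$ for a fixed $\gamma>0$. If also $s\log(en/s)=m^{o(1)}$, the count is $(1+o(1))\log_2m$. The upper bound rests on a dimension-free estimate for the number of orders of magnitude occupied by independent random signed sums. For Gaussian measurements, the guarantee cannot hold for all signals at once. When $s\gg\log(mn)$, the worst signal and start for a given matrix need $\Theta(s)$ iterations, and $(1+o(1))s$ with full batches.

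## 1 Introduction

In real sparse phase retrieval, an unknown vector $x^\natural\in\mathbb R^n$ with at most $s$ nonzero entries is observed through
$$y_i=|a_i^Tx^\natural|,\qquad i=1,\dots,m,$$
and must be determined up to sign. The missing information is a finite list of signs, so an iterative method can reach the solution exactly.

Several methods exploit this for Gaussian sensing vectors and a good initial guess. The hard thresholding pursuit (HTP) method of [3] terminates in $O(\log m+\log(\|x^\natural\|_2/x^\natural_{\min}))$ steps, where $x^\natural_{\min}$ is the smallest nonzero magnitude in the signal. The method of [4] becomes quadratically convergent after $O(\log(\|x^\natural\|_2/x^\natural_{\min}))$ steps. Cai, Jiao, Lu and You [2] removed the dependence on the signal: their SAM algorithm terminates in $O(\log m)$ outer iterations. With fresh Gaussian samples in every iteration, alternating minimization is known to converge superlinearly in non-sparse models [5, 8].

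Less is known for Bernoulli sensing vectors, whose entries are independent random signs. Krahmer and Liu [11] showed that signals with no dominant entry remain recoverable, and Peng et al. [13] proved linear convergence of Wirtinger flow for such signals. We know of no earlier bound on the termination time of alternating minimization in this model.

The termination proof in [2] uses the estimate $\min_iy_i\gtrsim m^{-2}\|x^\natural\|_2$. This estimate fails for Bernoulli measurements, where a fixed signal can produce arbitrarily small nonzero data. It also fails for Gaussian measurements when one matrix must serve every signal. We examine the iteration count in both situations.

**Our contributions.** Put $d=s\log(en/s)$ and assume $m\ge Cd$. All results concern starts near the signal and hold with high probability.

- For Bernoulli measurements, a fixed signal with no dominant entry, and $d\le m^{1-\gamma}$, SAM terminates within $\log_2m+O(\log s)+o(\log m)$ iterations.
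- If $s\ge\log_2m$, an explicit signal of this kind and an explicit start force $\log_2(m/d)-O(1)$ iterations. Thus neither the order nor the leading constant of the upper bound can be improved in general.
- For Gaussian measurements, a signal and start depending on the matrix force exactly $s$ iterations with full batches, and $\Omega(s)$ with random batches. When $s\gg\log(mn)$, no signal needs more than $(1+o(1))s$.

Our upper bounds count the scales present in the data. This idea comes from Radzik's analysis of the discrete Newton method, which uses Goemans' lemma that a geometrically decreasing sequence of signed subset sums of $s$ numbers has length $O(s\log s)$ [9, 14]. We need a version for sampled sums that does not depend on $s$. Its proof combines Odlyzko's subspace argument [12], the dissociated sets of Tao and Vu [15], and the Fourier method of Esseen and Halász [6, 10].

**Organization.** Section 2 recalls the algorithm, Section 3 states the results, and Section 4 proves them.

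**Notations.** The matrix $A$ has rows $a_i^T$, and $A_E$ keeps the rows in $E$. We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{dist}(x,x')=\min_\pm\|x\pm x'\|$. The norm $\|g\|_*$ is the maximum of $g^Tu$ over $2s$-sparse unit vectors $u$. A *$\lambda$-chain* is a sequence of positive numbers, each at least $\lambda$ times the next. The function
$$\Gamma(q)=\frac{d+q\log(em/q)}m,\qquad\Gamma(0)=\frac dm,$$
is increasing on $[0,m]$. Positive constants $c,C$ are universal and may change between occurrences. Signals are nonzero.

## 2 Stochastic Alternating Minimization

Fix $\beta\in[1/10,1]$. Given $x_k$, SAM [2] draws a batch $I_{k+1}\subseteq[m]$ that contains each index independently with probability $\beta$. It forms
$$B=\frac{A_{I_{k+1}}}{\sqrt{\beta m}},\qquad f=\frac{\operatorname{sgn}(A_{I_{k+1}}x_k)\odot y_{I_{k+1}}}{\sqrt{\beta m}},$$
where $\odot$ is the entrywise product and $\operatorname{sgn}(0)=1$. The next iterate comes from the subproblem
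$$\min_{\|x\|_0\le s}\|Bx-f\|.\tag{1}$$

One HTP step [7] from $x$ selects the $s$ entries of $x+B^T(f-Bx)$ of largest magnitude and solves least squares on these coordinates. We let $x_{k+1}$ be either an exact minimizer of (1) or the result of $L\ge2s$ HTP steps started at $x_k$ or at $0$. Ties may be broken arbitrarily. The case $\beta=1$ is ordinary alternating minimization.

We run the method in exact arithmetic without a stopping rule, and study
$$T=\inf\{k\ge0:x_k=\pm x^\natural\}.$$

## 3 Theory

Let $\tau>0$ be the small universal constant fixed in Lemma 4. A signal is *flat* if $\|x^\natural\|_\infty\le\tau\|x^\natural\|$. As in [11], this condition places no restriction on its small entries. A *local start* is an $s$-sparse vector $x_0$ with $\operatorname{dist}(x_0,x^\natural)\le\tau^2\|x^\natural\|$. Probabilities refer to both the matrix and the batches.

### 3.1 Bernoulli Measurements

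**Theorem 1 (Upper bound).** *Let $A$ be Bernoulli, let $x^\natural$ be a fixed flat $s$-sparse signal, and let $m\ge Cd$. Each statement below holds with probability at least $1-C/m$, simultaneously for all local starts.*

*(a) $T\le C\log m\cdot\log(s\log m)$.*

*(b) If $\gamma\in(0,1)$, $d\le m^{1-\gamma}$ and $m\ge m_0(\gamma)$, then*
$$T\le\log_2m+C_\gamma\Big(\log s+\sqrt{\log m\,\log\log m}\Big).$$

**Theorem 2 (Lower bound).** *Let $A$ be Bernoulli, $m\ge Cd$ and $s\ge\log_2m$. There are a deterministic flat $s$-sparse signal and a deterministic local start such that, with probability at least $1-C/m$,*
$$T\ge\log_2(m/d)-C.$$

For $s\ge\log_2m$, the worst-case count is therefore $\Theta_\gamma(\log m)$ if $d\le m^{1-\gamma}$, and $(1+o(1))\log_2m$ if $d=m^{o(1)}$.

The following proposition replaces the lower bound on $\min_i y_i$. It assumes nothing about the vector or its dimension.

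**Proposition 1 (Scales of random signed sums).** *Let $a_1,\dots,a_m$ be independent Bernoulli vectors, with $m\ge16$. Fix $v\in\mathbb R^n$, $\lambda\ge8$, $p\in[m^{-2},1]$ and $t>0$ such that $\mathsf P(|a_1^Tv|\le t)\ge p$. With probability at least $1-1/m$, every $\lambda$-chain of values $|a_i^Tv|\ge t$ has length at most*
$$\Big(1+C\frac{\log\log m}{\log\lambda}\Big)\log_2\frac2p .$$

### 3.2 Uniform Recovery from Gaussian Measurements

**Theorem 3.** *Let $A$ be standard Gaussian, $s\ge2$ and $m\ge Cd$.*

*(a) With probability at least $1-C/m$, all $s$-sparse signals and all local starts satisfy*
$$T\le s+C\big(\sqrt{s\log(mn)}+\log m\big).$$

*(b) There are an $s$-sparse signal and a local start, depending on $A$ but not on the batches, for which $T\ge\beta s/4$ with probability at least $1-C/m-e^{-\beta(s-1)/16}$. If $\beta=1$, they can be chosen so that $T=s$ with probability at least $1-C/m$.*

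When $m$ and $n$ are polynomial in $s$, the uniform count is exponentially larger than the fixed-signal bound of [2].

## 4 Proofs

Replacing $x^\natural$ by its negative if necessary, assume $\operatorname{dist}(x_0,x^\natural)=\|x_0-x^\natural\|$. Put
$$z=Ax^\natural,\qquad h_k=x_k-x^\natural,\qquad\rho_k=\|h_k\|.$$
The set of wrong signs at step $k$ is
$$E_k=\{i\in I_{k+1}:z_i\ne0,\ \operatorname{sgn}(a_i^Tx_k)\ne\operatorname{sgn}(z_i)\}.$$
Every $i\in E_k$ satisfies $0<y_i\le|a_i^Th_k|$. For $D\subseteq[m]$ define
$$g(D)=-\frac2{\beta m}\sum_{i\in D}z_ia_i.$$
In (1) we then have $B^T(f-Bx^\natural)=g(E_k)$. Results quoted from the literature are collected in Section 4.6.

### 4.1 Key Lemmas

**Lemma 1.** *Let $A$ be Gaussian or Bernoulli, let $\tau>0$ be sufficiently small, and let $m\ge C_\tau d$. With probability at least $1-C_\tau/m$, the following hold.*

- *(R1) For $k\le m+1$ we have $|I_k|>s$, and $\big|\|A_{I_k}u\|^2/(\beta m)-1\big|\le\delta:=1/100$ for all $3s$-sparse unit vectors $u$.*
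- *(R2) $\|A_Eu\|^2\le Cm\Gamma(|E|)\|u\|^2$ for all $E\subseteq[m]$ and all $2s$-sparse $u$. Here $C$ does not depend on $\tau$.*
- *(R3) At most $4\tau m$ indices satisfy $y_i\le\tau\|x^\natural\|$. This holds for a fixed flat signal in the Bernoulli case, and for all $s$-sparse signals in the Gaussian case.*

*Proof.* There are at most $e^{3d}$ supports of size $\min(3s,n)$. For (R1), apply Lemma 5 with $t=c\sqrt m$ to the rows $\mathbf 1_{\{i\in I_k\}}a_i/\sqrt\beta$ on each support. Use Chernoff's bound for $|I_k|$, and take a union bound.

For (R2), apply Lemma 5 to each support and each set of $q$ rows, with $t^2=3d+3q\log(em/q)$. The total failure probability is at most $\sum_{q=1}^m2e^{-2q\log(em/q)}\le2/m$.

For (R3), normalize $\|x^\natural\|=1$. In the Bernoulli case, Lemma 7 gives $\mathsf P(y_i\le\tau)\le3\tau$, and Hoeffding's inequality applies. In the Gaussian case, take a $\tau^2$-net of the unit sphere on each support of size $s$, with at most $e^d(3/\tau^2)^s$ points in total. By Hoeffding's inequality, every net point $x'$ has at most $3\tau m$ indices with $|a_i^Tx'|\le2\tau$. For the net point approximating $x^\natural$, (R2) leaves at most $C\tau^2m\le\tau m$ indices with $|a_i^T(x^\natural-x')|>\tau$. ∎

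The next lemma is the elementary nonnegative case of Goemans' lemma; compare [9].

**Lemma 2.** *Let $0<u_1\le\dots\le u_N$ and $U_j=(u_1^2+\dots+u_j^2)^{1/2}$. For nonempty $E\subseteq[N]$, let $j(E)$ be the least $j$ with $\|u_E\|\le U_j$. If $0<\|u_{E'}\|\le\|u_E\|/2$, then $j(E')<j(E)$.*

*Proof.* Let $j=j(E)$ and $U_0=0$. Since $\|u_E\|>U_{j-1}$, the set $E$ contains an index at least $j$. Hence $2\|u_E\|^2>U_{j-1}^2+u_j^2=U_j^2$. Sets with the same index therefore have norms within a factor $\sqrt2$, and the index is monotone in the norm. ∎

The following variant of the HTP estimates in [1, 7] allows noise of any size.

**Lemma 3.** *Assume (R1), let $k\le m$, and put $g=g(E_k)$. Then $\rho_{k+1}\le10\|g\|_*$. Moreover, $x_{k+1}$ is the least squares solution on a set $S$ of size $s$, and*
$$\|(h_{k+1}-g)_S\|\le\delta\rho_{k+1}.\tag{2}$$

*Proof.* Put $G=\|g\|_*$. If $x^\natural+h$ is the least squares solution on $S$, the normal equations give $(h-g)_S=((I-B^TB)h)_S$. This proves (2) for both solvers, and also gives
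$$(1-\delta)\|h\|\le\|x^\natural_{S^c}\|+G.\tag{3}$$

An exact minimizer has residual no larger than that of $x^\natural$. Thus $(1-\delta)\|h\|^2\le2g^Th\le2G\|h\|$, which suffices.

For HTP, let $S_\ell$ and $h^{(\ell)}$ be the selected set and the error after $\ell\ge1$ steps. Put $\mu_\ell=\|x^\natural_{S_\ell^c}\|$. The next step thresholds $x^\natural+w$, where $w=(I-B^TB)h^{(\ell)}+g$. Take $S^\natural\supseteq\operatorname{supp}x^\natural$ of size $s$. The selection rule gives
$$\|(x^\natural+w)_{S^\natural\setminus S_{\ell+1}}\|\le\|w_{S_{\ell+1}\setminus S^\natural}\|.$$
By (R1) and (3),
$$\mu_{\ell+1}\le\sqrt2\,(\delta\|h^{(\ell)}\|+G)\le\mu_\ell/4+2G.$$
So $\mu_\ell$ at least halves while it exceeds $8G$, and stays at most $8G$ afterwards. Lemma 2, applied to the nonzero magnitudes in $x^\natural$, shows that $\mu_1,\dots,\mu_{s+1}$ cannot all exceed $8G$. Hence $\mu_L\le8G$, and (3) completes the proof. ∎

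**Lemma 4.** *Assume (R1) and (R2). For $k\le m$ and nonempty $D\subseteq E_k$,*
$$\|g(D)\|_*\le C\,\Gamma(|D|)\min\Big\{\rho_k,\ \max_{i\in D}y_i\Big\}.\tag{4}$$
*There is a universal $\tau>0$ such that, if also (R3) holds, $m\ge Cd$ and $x_0$ is a local start, then $T\le m+1$ and*
$$\rho_{k+1}\le\rho_k/2,\qquad\|y_{E_{k+1}}\|\le\|y_{E_k}\|/2\qquad(k\le m).\tag{5}$$

*Proof.* By (R2) and the inequality $y_i\le|a_i^Th_k|$ on $E_k$,
$$\|g(D)\|_*\le C\sqrt{\Gamma(|D|)/m}\,\|y_D\|,\qquad\|y_D\|\le C\sqrt{m\Gamma(|D|)}\,\rho_k.\tag{6}$$
Also $\|y_D\|\le\sqrt{m\Gamma(|D|)}\max_{i\in D}y_i$. This proves (4).

If $\rho_k\le\tau^2\|x^\natural\|$, then (R2) and (R3) give $|E_k|\le4\tau m+C\tau^2m\le5\tau m$. By induction, Lemma 3 and (6) give both inequalities in (5) with factor $C\Gamma(5\tau m)$. This factor is at most $1/2$ when $\tau$ and $d/m$ are small enough. Lemma 2, applied to the positive $y_i$, now shows that $E_m=\emptyset$. Hence $\rho_{m+1}=0$. ∎

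### 4.2 Proof of Proposition 1

Rescale so that $t=1$. Put $\Lambda=\log m$ and $b=\log_2(2/p)\le4\Lambda$. Write $\|\cdot\|_{\mathbb T}$ for Euclidean distance to the integer lattice. We find many frequencies $\xi$ for which all the numbers $\xi a_i^Tv$ are nearly integers, and then show that a long chain permits few such frequencies.

*Step 1: an approximate basis.* Choose a maximal $J\subseteq[n]$ such that $|\sum_{j\in J}c_jv_j|>1$ for every nonzero $c\in\{-1,0,1\}^J$. Let $r=|J|$. Once the signs outside $J$ are fixed, at most one choice of signs on $J$ puts $a_1^Tv$ in $[-1,1]$. Therefore $p\le2^{-r}$, that is, $r+1\le b$. By maximality,
$$v=Mv_J+\theta,\qquad M\in\{-1,0,1\}^{n\times r},\quad\|\theta\|_\infty\le1.$$

*Step 2: good frequencies.* Lemma 6 and the inequality $|\cos\pi u|\le\exp(-\|u\|_{\mathbb T}^2)$ give
$$p\le C\int_0^1\exp(-\|\xi v\|_{\mathbb T}^2)\,d\xi .$$
Since $p\ge m^{-2}$, the set $\Xi_0=\{\xi\in[0,1]:\|\xi v\|_{\mathbb T}\le C\sqrt\Lambda\}$ has measure at least $cp$.

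Partition $[0,1]^{r+1}$ into cubes of side $1/(2r+2)$. Classify $\xi\in\Xi_0$ by the cube containing $(\xi,\{\xi v_J\})$, where braces denote fractional parts. Fix a class of largest measure and a point $\xi_0$ in it. For $\xi$ in this class, the vector
$$u(\xi)=M\big(\{\xi v_J\}-\{\xi_0v_J\}\big)+(\xi-\xi_0)\theta$$
is congruent to $(\xi-\xi_0)v$ modulo $\mathbb Z^n$ and has entries in $[-\frac12,\frac12]$. Hence $\|u(\xi)\|=\|(\xi-\xi_0)v\|_{\mathbb T}\le C\sqrt\Lambda$.

All these vectors lie in one subspace of dimension at most $r+1$. Put $\eta=1/(\lambda\sqrt{8\Lambda})$. The ball containing them splits into at most $(C\sqrt\Lambda/\eta)^{r+1}$ cells of diameter at most $\eta$. Take the frequencies belonging to the cell with the largest preimage, and subtract one of them from all. We obtain a deterministic set $\Xi\subseteq[-1,1]$ with
$$\|\xi v\|_{\mathbb T}\le\eta\quad(\xi\in\Xi),\qquad|\Xi|\ge cp\,\big(C(r+1)\lambda\Lambda\big)^{-(r+1)}\ge(C\lambda\Lambda^2)^{-b}.$$

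*Step 3: the samples.* The $a_i$ are integer vectors. For $\xi\in\Xi$, Hoeffding's inequality therefore gives $\mathsf P(\|\xi a_i^Tv\|_{\mathbb T}>1/\lambda)\le2m^{-4}$. By Fubini's theorem and Markov's inequality, with probability at least $1-4m^{-3}$ the set
$$\Omega=\{\xi\in[-1,1]:\|\xi a_i^Tv\|_{\mathbb T}\le1/\lambda\text{ for all }i\}$$
has measure at least $|\Xi|/2$.

*Step 4: the chain.* Let $1\le t_1<\dots<t_k$ be sample magnitudes with $t_{j+1}\ge\lambda t_j$. The condition $\|\xi t_j\|_{\mathbb T}\le1/\lambda$ defines intervals of length $2/(\lambda t_j)$ with spacing $1/t_j$. At most $4t_1$ intervals of the first family meet $[-1,1]$, and their total length is at most $8/\lambda$.

Each interval of family $j$ meets at most
$$\frac{2t_{j+1}}{\lambda t_j}+\frac2\lambda+1\le\frac{4t_{j+1}}{\lambda t_j}$$
intervals of family $j+1$. Each refinement thus multiplies the total length by at most $4/\lambda$, and $|\Omega|\le2(4/\lambda)^k$. Comparison with Step 3 yields $k\log(\lambda/4)\le b\log(C\lambda\Lambda^2)$. This proves the claim, because $\log(\lambda/4)\ge\frac13\log\lambda$. ∎

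### 4.3 Proof of Theorem 1

Work on the event of Lemma 1, and put $\Lambda=\log m$. We count the steps $k\le T-2$, all of which have $\rho_{k+1}>0$.

We first attach one measurement to each step. Let $H=\{i\in E_k:y_i>\Lambda\rho_k\}$. By (R2), $|H|\Lambda^2\le C(d+|H|\log(em))$, so $|H|\le d$. By Lemma 3, one of the sets $H$ and $E_k\setminus H$, which we call $D_k$, satisfies $\rho_{k+1}\le20\|g(D_k)\|_*$. It is nonempty. Put $q_k=|D_k|$ and $M_k=\max_{i\in D_k}y_i$. Then
$$\rho_{k+1}\le C\Gamma(q_k)\min\{\rho_k,M_k\},\tag{7}$$
$$M_k\le\sqrt{2s}\,\rho_k,\qquad M_k\le\Lambda\rho_k\ \text{ if }q_k>d.\tag{8}$$
Here (7) follows from (4), and the first part of (8) follows from $|a_i^Th_k|\le\|h_k\|_1$.

Let $t_p$ be the least positive value $t$ in the range of $y_1$ with $\mathsf P(y_1\le t)\ge p$. Then $\mathsf P(0<y_1<t_p)<p$. Let $\nu_p=\#\{i:0<y_i<t_p\}$. We apply Proposition 1 with $v=x^\natural$ and $t=t_p$. None of the events used below depends on $x_0$.

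**(a)** For $k<k'$, (5), (7) and (8) give $M_{k'}\le C\sqrt s\,2^{-(k'-k)}M_k$. Keeping one step in every $O(\log(s\Lambda))$ therefore gives a $\Lambda$-chain. For $p=m^{-2}$ we have $\nu_p=0$ with probability at least $1-1/m$. Proposition 1 then bounds the length of the chain by $C\Lambda$.

**(b)** Define $R$ by
$$\log R=\min\big\{\gamma\Lambda/2,\ \log(2s)+\sqrt{\Lambda\log\Lambda}\big\}.$$
For $m\ge m_0(\gamma)$ we have $\log R\ge\sqrt{\Lambda\log\Lambda}$, $R^2\ge\Lambda^3$ and $m/R^2\ge m^{1-\gamma}\ge d$. By Chernoff's bound, $\nu_p\le2pm$ for $p=\Lambda^{-3}$ and $p=R^{-2}$, except with probability $2/m$. For these values of $p$, the inequality $q_k>2pm$ implies $M_k\ge t_p$. We divide the steps into three classes.

*Class I: $q_k>2m/\Lambda^3$.* For $k<k'$ in this class, (5), (7) and (8) give $M_{k'}\le C\Lambda2^{-(k'-k)}M_k$. Keeping one member in every $O(\log\Lambda)$ gives a $\Lambda$-chain in $[t_{\Lambda^{-3}},\infty)$. By Proposition 1, the class has $O(\log^2\Lambda)$ members.

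*Class II: $2m/R^2<q_k\le2m/\Lambda^3$.* For $k<k'$ in this class,
$$M_{k'}\le\Lambda\rho_{k+1}\le C\Lambda\,\Gamma(2m/\Lambda^3)M_k\le M_k/\Lambda .$$
These values form a $\Lambda$-chain in $[t_{R^{-2}},\infty)$, so the class has $O(\log R)$ members.

*Class III: $q_k\le2m/R^2$.* The factor $C\Gamma(q_k)$ in (7) is now at most $1/R$. Put $j=\lceil\log(2s)/\log R\rceil$. If $k'$ is the $j$-th member of the class after the member $k$, then
$$M_{k'}\le\sqrt{2s}\,R^{-j}M_k\le M_k/\sqrt R .$$
The class thus splits into $j$ chains of ratio $\sqrt R$. Take $p=1/(mR)$. Since $\mathsf P(\nu_p\ge u)\le R^{-u}$ for integers $u\ge1$, we have $\nu_p\le\Lambda/\log R$ with probability at least $1-1/m$. Each chain then has length at most
$$\Big(1+C\frac{\log\Lambda}{\log R}\Big)\log_2(2mR)+\frac\Lambda{\log R}\le\log_2m+C\log R.$$

Adding the three classes gives $T\le j(\log_2m+C\log R)$. If $j=1$, this is the assertion. If $j>1$, then $\log R=\gamma\Lambda/2<\log(2s)$ and $j\le5/\gamma$. In that case $T\le C_\gamma\log(2s)$, which again suffices. ∎

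### 4.4 Proof of Theorem 2

We build a signal whose measurements fall into levels of decreasing magnitude, each about half as numerous as the previous one. Wrong signs at one level produce an error that corrupts the next level.

*The signal.* Fix an even integer $N\ge\tau^{-2}$, and put
$$p_\ell=2^{-N-\ell}\binom N{N/2},\qquad\epsilon_1=\frac1{10},\qquad\epsilon_{\ell+1}=\frac{\ell p_\ell\epsilon_\ell}{10}\le\frac{\epsilon_\ell}{40}.$$
Let $K=\lfloor\log_2(m/d)\rfloor-C'$, where the integer constant $C'$ ensures that $mp_K\ge1000d$ and $N+K+1\le s$. Let $\ell_0$ be a sufficiently large constant. The constants $C$ below do not depend on $\ell_0$. We may assume $K>\ell_0$, by enlarging the constant in the hypothesis on $m$.

Choose a block $\mathcal B$ of $N$ coordinates, and label $K+1$ other coordinates $0,1,\dots,K$. With $e_j$ the coordinate vectors and $w_\ell=e_0+\dots+e_{\ell-1}$, define
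$$x^\natural=\mathbf 1_{\mathcal B}+\sum_{\ell=1}^K\epsilon_\ell(e_\ell-e_0),\qquad x_0=x^\natural+p_{\ell_0-1}\epsilon_{\ell_0-1}w_{\ell_0-1}.$$
The signal is flat and $s$-sparse, and $x_0$ is a local start.

*The levels.* For $1\le\ell\le K$, row $i$ has *level $\ell$* if
$$\sum_{j\in\mathcal B}a_{ij}=0,\qquad a_{i0}=\dots=a_{i,\ell-1}\ne a_{i\ell}.$$
This has probability $p_\ell$. Such a row satisfies
$$a_{i0}z_i=-y_i,\qquad2\epsilon_\ell\le y_i\le3\epsilon_\ell,\qquad a_{i0}a_i=w_\ell+b_i,\tag{9}$$
where $b_i$ vanishes on the coordinates $0,\dots,\ell-1$. A row with no level has $y_i=0$ or $y_i\ge1$.

With probability at least $1-C/m$, (R1) and (R2) hold together with the following property. In each of the first $K$ batches, the set $\mathcal R$ of rows of any level $\ell$ satisfies
$$\tfrac12\beta mp_\ell\le|\mathcal R|\le2\beta mp_\ell,\qquad\sum_{i\in\mathcal R}(b_i^Tu)^2\le C|\mathcal R|\|u\|^2\quad(\|u\|_0\le2s).\tag{10}$$
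The size bounds follow from Chernoff's bound, since $mp_\ell\ge1000d$ and $d\ge\log m$. For the last bound, condition on the batches and the levels. The entries of $b_i$ outside $\mathcal B\cup\{0,\dots,\ell\}$ remain independent signs, so Lemma 5 applies on every support with $t^2=6d\le|\mathcal R|$. The other $N+1$ nonzero entries only change the constant. We work on this event from now on.

*The induction.* We claim that, for $\ell=\ell_0+k\le K$, there are $\theta$ and $\Delta$ with
$$h_k=\theta(w_{\ell-1}+\Delta),\qquad1\le\frac\theta{p_{\ell-1}\epsilon_{\ell-1}}\le12,\qquad\|\Delta\|\le\frac{\sqrt\ell}4.\tag{11}$$
This holds for $k=0$. Whenever it holds, $\Delta$ is $2s$-sparse and
$$0<\rho_k\le15\sqrt\ell\,p_{\ell-1}\epsilon_{\ell-1}\le\epsilon_\ell.\tag{12}$$

Assume (11) for some $\ell<K$, and let $\mathcal R$ be the set of level-$\ell$ rows in $I_{k+1}$. By (10), at most $C|\mathcal R|/\ell\le|\mathcal R|/2$ of them have $|b_i^T\Delta|>\ell/4$. Since $|w_\ell^T\Delta|\le\ell/4$, all the others satisfy
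$$a_{i0}a_i^Th_k=\theta\big(\ell-1+w_\ell^T\Delta+b_i^T\Delta\big)\ge\theta\ell/3>3\epsilon_\ell .$$
By (9), their signs are wrong. Thus $D=E_k\cap\mathcal R$ contains at least half of $\mathcal R$, and
$$g(D)=\theta'w_\ell+\frac2{\beta m}\sum_{i\in D}y_ib_i,\qquad\theta'=\frac2{\beta m}\sum_{i\in D}y_i\in[p_\ell\epsilon_\ell,\,12p_\ell\epsilon_\ell].$$

The difference $g(E_k)-\theta'w_\ell$ has three parts, which we bound in the norm $\|\cdot\|_*$.

1. The sum involving the $b_i$ contributes at most $Cp_\ell\epsilon_\ell$, by (10) and the Cauchy–Schwarz inequality.
2. At most $2mp_\ell$ wrong rows have level greater than $\ell$. By (4), they contribute at most $C\Gamma(2mp_\ell)\epsilon_{\ell+1}\le C\ell^2p_\ell^2\epsilon_\ell\le Cp_\ell\epsilon_\ell$.
3. The remaining wrong rows have $y_i\ge\epsilon_{\ell-1}$. By (R2) and (12), their number $q$ is at most $Cm\rho_k^2/\epsilon_{\ell-1}^2\le Cm\ell p_\ell^2$. Hence $\Gamma(q)\le Cp_\ell$, and they contribute at most $Cp_\ell\rho_k\le Cp_\ell\epsilon_\ell$ by (4).

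It follows that $\|g(E_k)-\theta'w_\ell\|_*\le C\theta'$. For $\ell_0$ large, Lemma 3 gives
$$\rho_{k+1}\le20\sqrt\ell\,\theta'\le240\sqrt\ell\,p_\ell\epsilon_\ell<\epsilon_{\ell+1}.$$
The set $S$ in that lemma must therefore contain $\mathcal B\cup\{0,\dots,\ell+1\}$. In particular, it contains the support of $w_\ell$, and $\|x^\natural_{S^c}\|\le2\epsilon_{\ell+2}\le C\theta'$. By (2),
$$\|h_{k+1}-\theta'w_\ell\|\le\delta\rho_{k+1}+C\theta'\le\theta'\big(\sqrt\ell/5+C\big)\le\theta'\sqrt\ell/4.$$
This proves (11) for $k+1$.

By (12), $x_k\ne\pm x^\natural$ for all $k\le K-\ell_0$. Hence $T>K-\ell_0$. ∎

### 4.5 Proof of Theorem 3

**(a)** Work on the event of Lemma 1, normalize $\|x^\natural\|=1$, and put
$$r=\big\lceil\sqrt{s\log(mn)}\big\rceil,\qquad t=m^{-1}(mn)^{-(s+1)/(r+1)}.$$
Since $T\le m+1$, we may assume $s+r\le m$.

In an $(s+r)\times s$ Gaussian matrix, the distance from one column to the span of the others is distributed as the norm of a standard Gaussian vector in $\mathbb R^{r+1}$. It is at most $t$ with probability at most $t^{r+1}$. As $s\,m^{s+r}n^st^{r+1}\le1/m$, we may assume that these distances exceed $t$ in all such submatrices of $A$. Then, for every signal, any $s+r$ entries of $y$ have norm at least $t\|x^\natural\|_\infty\ge t/\sqrt s$.

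We have $\|y_{E_0}\|\le C\sqrt m$. By (5), after
$$k_0=\lceil\log_2(C\sqrt{ms}/t)\rceil\le C\big(\sqrt{s\log(mn)}+\log m\big)$$
steps, either the method has terminated or $\|y_{E_{k_0}}\|\le t/\sqrt s$. If $E_{k_0}$ is nonempty, its index in Lemma 2 is at most $s+r$, and each further step lowers that index. Thus $T\le k_0+s+r+1$.

**(b)** Our vectors will be supported on $[s]$, and we restrict the $a_i$ to these coordinates. Almost surely, $a_1,\dots,a_{s-1}$ are linearly independent, their unit normal $\bar x$ has no zero entry, and $a_i^T\bar x\ne0$ for $i\ge s$. Choose $u_1,\dots,u_{s-1}$ with $a_i^Tu_j=\mathbf 1_{\{i=j\}}$ for $i,j<s$. For $\sigma\in\{\pm1\}^{s-1}$ put
$$x^\natural=\bar x+\sum_{j<s}\sigma_j\epsilon^{j+1}u_j,\qquad x_0=\bar x+\epsilon\sum_{j<s}u_j.$$
Then $z_j=\sigma_j\epsilon^{j+1}$ for $j<s$. There are finitely many batches and sign vectors, so one small $\epsilon=\epsilon(A)>0$ makes all the comparisons below valid. In particular, $x_0$ is a local start and
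$$E_0=\{j\in I_1:j<s,\ \sigma_j=-1\}.$$

For a batch $I$, put $G_I=\sum_{i\in I}a_ia_i^T$ and $P^I_{ji}=a_j^TG_I^{-1}a_i$. Set $P^I_{ji}=1$ if $G_I$ is singular. Almost surely, $P^I_{ji}\ne0$ whenever $|I|>s$, $i\in I$ and $j\ne i$. Indeed, this rational function is positive when $a_j=a_i\ne0$ and the rows in $I\setminus\{j\}$ span $\mathbb R^s$. Under (R1) and (R2), the batches used also satisfy $0<P^I_{ii}\le C\Gamma(1)\le1/4$.

Assume (R1) and (R2), and suppose that $E_k\subseteq[s-1]$ has least element $i$. Write $I=I_{k+1}$. Lemma 3 gives $\rho_{k+1}=O(\epsilon^{i+1})$, which is smaller than every nonzero magnitude in $x^\natural$. The solver therefore selects $S=[s]$, and
$$h_{k+1}=-2z_iG_I^{-1}a_i+O(\epsilon^{i+2})\ne0,\qquad a_j^Tx_{k+1}=z_j-2z_iP^I_{ji}+O(\epsilon^{i+2}).$$
The sign is correct for $j<i$ and for $j\ge s$, because $z_j$ dominates. It is correct for $j=i$, because $P^I_{ii}\le1/4$. For $i<j<s$ the second term dominates. Consequently
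$$E_{k+1}=\{j\in I_{k+2}:i<j<s,\ \sigma_j=\sigma_i\operatorname{sgn}P^I_{ji}\}.\tag{13}$$
An empty $E_k$ gives $x_{k+1}=x^\natural$. Hence $T=1+Q$, where $Q$ is the number of nonempty sets produced by this recursion.

If $\beta=1$, take $\sigma_1=-1$ and $\sigma_{j+1}=\sigma_j\operatorname{sgn}P^{[m]}_{j+1,j}$. Then $\min E_k=k+1$ for $k\le s-2$, so $T=s$.

For general $\beta$, fix $A$, draw $\sigma$ uniformly, and define $Q$ by the recursion for every outcome of the batches. Examine $j=1,\dots,s-1$ in order, asking whether $j$ is the least element of the next set. The sign $\sigma_j$ and the membership of $j$ in the relevant batch are independent of everything exposed earlier. Each test therefore succeeds with conditional probability $\beta/2$, and $Q\sim\operatorname{Bin}(s-1,\beta/2)$. Chernoff's bound gives
$$\mathsf P\big(Q<\beta(s-1)/4\big)\le e^{-\beta(s-1)/16}.$$
By averaging, some $\sigma=\sigma(A)$ satisfies the same bound over the batches alone. Intersecting with (R1) and (R2) completes the proof. ∎

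### 4.6 Supporting Lemmas

**Lemma 5** ([17, Theorem 4.6.1]). *Let $W\in\mathbb R^{q\times r}$ have independent, centered, isotropic rows with sub-Gaussian norms bounded by a constant. For $t\ge0$ put $\eta=(\sqrt r+t)/\sqrt q$. With probability at least $1-2e^{-t^2}$, the spectral norm satisfies $\|W^TW/q-I\|\le C\max(\eta,\eta^2)$. In particular, $\|W\|^2\le C(q+r+t^2)$.*

**Lemma 6** ([6]). *Every real random variable $Z$ satisfies $\mathsf P(|Z|\le1)\le C\int_{-1}^1|\mathsf Ee^{\mathrm itZ}|\,dt$.*

**Lemma 7** (Berry–Esseen; see [16]). *If $a$ is Bernoulli and $\|v\|=1$, the distribution function of $a^Tv$ differs from the standard normal one by at most $\sum_j|v_j|^3\le\|v\|_\infty$.*

## 5 Conclusion

The local $O(\log m)$ termination bound for SAM extends to Bernoulli measurements of fixed flat signals when $d\le m^{1-\gamma}$. It is optimal there when $s\ge\log_2m$. It does not extend to uniform Gaussian recovery, which takes $\Theta(s)$ iterations when $s\gg\log(mn)$.

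Our lower bounds concern exact termination from constructed starts, and the error is very small well before termination. They do not address a fixed signal under Gaussian measurements. For Bernoulli measurements with $m\asymp d$, we prove only the upper bound of Theorem 1(a), with no matching lower bound.
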